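\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}

\begin{document}
\title[The critical weight on the source for analytic potentials]{Asymptotics for a
semilinear hyperbolic equation with vanishing damping term and analytic potential:
the critical weight on the source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the equation
\[
u''(t)+\gamma(t)u'(t)+Au(t)+f(u(t))=g(t),\quad t\ge0,
\]
in a Hilbert space $H$. Here $A$ is self-adjoint and bounded below, with compact
resolvent and form domain $V$; the gradient $f:V\to H$ is analytic, and $f,f',f''$ are
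bounded on bounded sets; and $\gamma$ lies between two positive multiples of
$(1+t)^{-\alpha}$, $0\le\alpha<1$. For convex potentials, the optimal weighted
condition for convergence is $\int(1+t)^{\alpha}|g|\,dt<\infty$. We show that for the
class of analytic potentials it is
\[
\int_0^{\infty}(1+t)^{\alpha+\nu}|g(t)|\,dt<\infty,\qquad
\nu=\min\Big\{\frac{1+\alpha}{3},\frac25\Big\}.
\]
Under this condition every solution bounded in $V$ converges in $V$ to an equilibrium.
With any smaller power, convergence fails for some polynomial potential on $\R^6$. We
also find the critical power weight for sources in $L^p$, $1\le p\le\infty$.
\end{abstract}
\maketitle

\section{Introduction and statement of the main results}

Throughout, $H$ and $V$ are real Hilbert spaces, and $V$ is densely and compactly
embedded in $H$. The norms of $V\subset H\subset V'$ are written $\|\cdot\|$, $|\cdot|$
and $\|\cdot\|_*$. The bracket $\langle\cdot,\cdot\rangle$ stands for the inner product
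of $H$ and for the duality between $V'$ and $V$. We ask which sources $g\in
L^1_{loc}(\R^+,H)$ allow all bounded solutions of
\begin{equation}
u''(t)+\gamma(t)u'(t)+Au(t)+f(u(t))=g(t),\quad t\ge0, \tag{E$_\alpha$}
\end{equation}
to converge. The damping $\gamma$ is measurable and, for some $\alpha\in[0,1)$ and
$K_1,K_2>0$,
\begin{equation}\label{damp}
K_1(1+t)^{-\alpha}\le\gamma(t)\le K_2(1+t)^{-\alpha},\quad t\ge0 .
\end{equation}
The linear operator $A:V\to V'$ is bounded and symmetric, and $\langle
Av,v\rangle+\lambda|v|^2\ge\mu\|v\|^2$ for some $\lambda\ge0$, $\mu>0$. The nonlinearity
$f$ is the gradient of a function $F:V\to\R$, and
\begin{equation}\label{ana}
f:V\to H\ \text{is real analytic, and $f,f',f''$ are bounded on bounded sets.}
\end{equation}
The potential $\Phi(v)=\frac12\langle Av,v\rangle+F(v)$ need not be convex. An
equilibrium is a zero of $\nabla\Phi=A+f$. Solutions are taken in the class
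\begin{equation}\label{class}
C(\R^+,V)\cap C^1(\R^+,H)\cap W^{2,1}_{loc}(\R^+,V').
\end{equation}
These assumptions are in force in the whole paper. They include the case where
$V=H=\R^d$ and $\Phi$ is any analytic function.

We first describe earlier work. For convex potentials, Alvarez \cite{Al} proved weak
convergence when $\gamma$ is constant and $g=0$, and Haraux and Jendoubi \cite{HJ12}
allowed any $g\in L^1$. Vanishing damping was treated by Cabot and Frankel \cite{CF} and
by May \cite{M}, and a source was added by Jendoubi and May \cite{JM}. Balti and May
\cite{BM1,BM2} then reached the optimal condition
\begin{equation}\label{op}
\int_0^\infty(1+t)^\alpha|g(t)|\,dt<\infty .
\end{equation}
Their hypotheses on $\gamma$ imply \eqref{damp} for large $t$, and only large times
matter below.

For analytic potentials, the theory goes back to \L ojasiewicz \cite{L} and Simon
\cite{S}. Second order equations with constant damping were treated by Haraux and
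Jendoubi \cite{HJ98,HJ99}. Huang and Tak\'a\v c \cite{HT} and Chill and Jendoubi
\cite{CJ} admitted sources such that
\begin{equation}\label{cj}
\int_t^\infty|g(s)|^2ds=O(t^{-1-\delta})\quad\text{for some }\delta>0 .
\end{equation}
With vanishing damping, Haraux and Jendoubi \cite{HJ13} obtained convergence in finite
dimension when $\alpha$ is small enough and every critical point is a minimizer. Balti
\cite{B} added a source and nonlinear damping; see also \cite{BRS} for the Klein--Gordon
equation. These results do not say whether \eqref{op} survives when convexity is replaced
by analyticity. We show that it does not, and we find the weight that replaces it. Put
\begin{equation}\label{nu}
\nu=\min\Big\{\frac{1+\alpha}{3},\ \frac25\Big\}.
\end{equation}

\begin{theorem}\label{th1}
Assume that $\int_0^\infty(1+t)^{\alpha+\nu}|g(t)|\,dt<\infty$. If a solution $u$ of
{\rm(E$_\alpha$)} is bounded in $V$, then there is an equilibrium $u_\infty$ such that
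\[
\|u(t)-u_\infty\|+|u'(t)|\to0\quad\text{as }t\to\infty .
\]
\end{theorem}

This is the case $p=1$ of a result for all Lebesgue exponents. For $1\le p\le\infty$ let
\[
\beta(p)=\alpha+1-\frac1p+\nu\,\max\Big\{\frac2p-1,\,0\Big\}.
\]

\begin{theorem}\label{th2}
The conclusion of Theorem \ref{th1} holds for every solution bounded in $V$ if, for some
$p\in[1,\infty]$,
\begin{equation}\label{Lp}
\sum_{j\ge0}2^{j\beta(p)}\|g\|_{L^p(2^j,2^{j+1};H)}<\infty .
\end{equation}
In particular, it holds if $(1+t)^\beta g\in L^p(\R^+,H)$ for some $\beta>\beta(p)$.
\end{theorem}

For $p\ge2$ the exponent $\beta(p)$ cannot be lowered even when $\Phi=0$ on $\R$: the
function $u=\sin\log(1+t)$ has a source of size $O(t^{-1-\alpha})$. Our last theorem
shows that the additional term for $p<2$ is also necessary.

\begin{theorem}\label{th3}
Let $\alpha\in[0,1)$ and $\varepsilon>0$. There is a polynomial $\Phi$ on $\R^6$ with the
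following property. For every $\gamma$ satisfying \eqref{damp}, there is a source $g$ with
\[
(1+t)^{\beta(p)-\varepsilon}g\in L^p(\R^+,\R^6)\quad\text{for all }p\in[1,2]
\]
such that $u''+\gamma u'+\nabla\Phi(u)=g$ has a bounded solution with no limit. In
particular $\int_0^\infty(1+t)^{\alpha+\nu-\varepsilon}|g|\,dt<\infty$, so \eqref{op}
does not imply convergence for analytic potentials.
\end{theorem}

\begin{remark}
The change of regime at $\alpha=1/5$ is due to inertia. If $u''$ is dropped, the change
of time $d\tau=dt/\gamma$ removes the damping, and one expects a critical weight
$t^{\alpha+c(1+\alpha)}$ with $c$ independent of $\alpha$. The theorems show that no such
formula holds on the whole range $0\le\alpha<1$.

Here is a heuristic reading of \eqref{nu}. A slow variable needs an energy
$t^{-1-\alpha}$ to travel a unit distance during $[t,2t]$. In our example the source
supplies it by moving a fast variable between two nearby saddles of a cubic potential. If
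they are at distance $\rho$, friction costs an impulse $t^{-\alpha}\rho$, and the speed in
transit is at most $\rho^{3/2}$. The energy gained is thus at most
$\min\{\rho^3,t^{-\alpha}\rho^{5/2}\}$, which equals $t^{-1-\alpha}$ when $\rho=t^{-\nu}$.
\end{remark}

\begin{remark}
The case $p=\infty$ of Theorem \ref{th2} shows that \eqref{op} is still sufficient when
it is satisfied by a nonincreasing majorant of $|g|$. For $\alpha=0$, the case $p=2$ is a
weaker requirement than \eqref{cj}. Our thresholds concern the whole class \eqref{ana},
and a given potential may tolerate larger sources. We do not treat $\alpha=1$.
\end{remark}

\begin{remark}
Theorems \ref{th1} and \ref{th2} apply to
\[
u_{tt}+\gamma(t)u_t-\Delta u+\nabla G(u)=g\quad\text{in }\Omega\times(0,\infty),
\]
with Dirichlet or Neumann conditions. Here $\Omega\subset\R^n$ is a smooth bounded
domain, $n\le3$, and $G$ is a polynomial on $\R^d$, of degree at most $4$ if $n=3$.
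Indeed, $f$ is then a continuous polynomial map from $H^1$ to $L^2$. When $\Phi$ is
coercive on $V$, all solutions are bounded, because \eqref{Lp} implies $g\in L^1$. By
taking solutions that are constant in space, Theorem \ref{th3} shows that the exponents
are sharp for Neumann systems with $d=6$ and $n\le2$.
\end{remark}

\section{Preliminary results}

Replacing $A$ by $A+\lambda I$ and $f$ by $f-\lambda I$, and changing the norm of $V$, we
assume that $\|v\|^2=\langle Av,v\rangle$. The letter $B$ denotes a closed ball of $V$,
and $C$ a constant that may change from line to line. For $a,b\in B$ we have
$\|a-b\|^2=\langle\nabla\Phi(a)-\nabla\Phi(b),a-b\rangle-\langle f(a)-f(b),a-b\rangle$ and
$|f(a)-f(b)|\le C\|a-b\|$. Hence
\begin{equation}\label{gar}
\|a-b\|\le C\big(|a-b|+\|\nabla\Phi(a)\|_*+\|\nabla\Phi(b)\|_*\big),\quad a,b\in B .
\end{equation}

In the convex case one multiplies the equation by $u-\bar u$, with $\bar u$ a minimizer.
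The first proposition supplies a substitute for this multiplier.

\begin{proposition}\label{pr1}
Given $B$, there are $C,c_0>0$ and $\theta\in(0,\frac12)$ such that, whenever
$0<|c|\le c_0$, some map $Z_c:B\to V$ satisfies, for all $a,b\in B$,
\begin{gather}
\|Z_c(a)\|\le C|c|^\theta,\qquad \|Z_c(a)-Z_c(b)\|\le C|a-b|,\label{Z1}\\
|\langle\nabla\Phi(a),Z_c(a)\rangle-c|\le\tfrac12|c|+C|\Phi(a)-c|
+C\|\nabla\Phi(a)\|_*^2 .\label{Z2}
\end{gather}
\end{proposition}

The proof uses Mostowski's Lipschitz stratifications \cite{Mo}. We quote their existence
for subanalytic sets, due to Parusi\'nski \cite{P94} (see also \cite{NV}), with the two
properties that we need. The first is part of the definition, and the second is the
extension property of \cite[Proposition 1.5]{P88}. For the basic facts on subanalytic
sets see \cite{BiM}; for a different use of stratifications in descent methods see
\cite{CS}.

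\begin{lemma}[Parusi\'nski]\label{par}
Let $\Sigma\subset\R^n$ be a closed ball centered at $0$, and let $Y_1,\dots,Y_r$ be
compact subanalytic subsets of $\Sigma$. There are compact subanalytic sets
$\Sigma=\Sigma^n\supset\dots\supset\Sigma^0\ni0$, with $\Sigma^0$ finite, such that each
$\Sigma^j\setminus\Sigma^{j-1}$ is empty or a $C^1$ submanifold of dimension $j$. Each
$Y_i$ is a union of strata, that is, of points of $\Sigma^0$ and connected components of
these submanifolds. Let $P_q$ be the orthogonal projection onto the tangent space at $q$
of the stratum containing $q$. Then, for $j\ge1$:
\begin{enumerate}
\item[(i)] $\|P_q-P_{q'}\|\operatorname{dist}(q,\Sigma^{j-1})\le C|q-q'|$ for
$q,q'\in\Sigma^j$;
\item[(ii)] every Lipschitz vector field on $\Sigma^{j-1}$ tangent to the strata extends
to a Lipschitz vector field on $\Sigma^j$ tangent to the strata.
\end{enumerate}
\end{lemma}

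Property (i) is usually stated for $|q-q'|$ less than a fixed fraction of
$\operatorname{dist}(q,\Sigma^{j-1})$; it is trivial otherwise.

\begin{lemma}\label{rad}
In the setting of Lemma \ref{par}, there are $\theta\in(0,\frac12)$ and a Lipschitz
vector field $\zeta$ on $\Sigma$, tangent to the strata, with
$|\zeta(q)-q|\le C|q|^{1+\theta}$.
\end{lemma}

\begin{proof}
Along an analytic arc ending at $0$, the secant and the tangent have the same limiting
direction. By the curve selection lemma, $|q-P_qq|/|q|\to0$ as $q\to0$. The supremum of
this ratio over $0<|q|\le r$ is a bounded subanalytic function of $r$ which tends to $0$,
so it is $O(r^\theta)$ for some $\theta\in(0,\frac12)$. Thus $|q-P_qq|\le
C|q|^{1+\theta}$ on $\Sigma$.

Put $\zeta=0$ on $\Sigma^0$, and suppose that $\zeta$ has been built on $\Sigma^{j-1}$.
Extend each coordinate of $\zeta(q)-q$ to a Lipschitz function on $\Sigma$, and truncate
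it at $\pm C|q|^{1+\theta}$. This gives a Lipschitz extension $\tilde\zeta$ of $\zeta$
with $|\tilde\zeta(q)-q|\le C|q|^{1+\theta}$. On $\Sigma^j$ set
$\zeta(q)=P_q\tilde\zeta(q)$. Only the Lipschitz property remains to be checked. Let
$\zeta_1$ be an extension given by (ii). Then $\eta=\tilde\zeta-\zeta_1$ is Lipschitz and
vanishes on $\Sigma^{j-1}$, so $|\eta(q)|\le C\operatorname{dist}(q,\Sigma^{j-1})$. We
have $\zeta(q)=\zeta_1(q)+P_q\eta(q)$, and by (i)
\[
|P_q\eta(q)-P_{q'}\eta(q')|\le\|P_q-P_{q'}\|\,|\eta(q)|+|\eta(q)-\eta(q')|\le C|q-q'| .
\qedhere
\]
\end{proof}

\begin{lemma}\label{fin}
Let $\phi$ be analytic near the ball $\{|x|\le2\rho\}$ of $\R^d$. There are $C,c_0>0$ and
$\theta\in(0,\frac12)$ such that, for $0<|c|\le c_0$, some $C$-Lipschitz vector field
$\xi_c$ on $\{|x|\le\rho\}$ satisfies
\[
|\xi_c|\le C|c|^\theta,\qquad|\nabla\phi\cdot\xi_c-c|\le\tfrac12|c|+C|\phi-c| .
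\]
\end{lemma}

\begin{proof}
It is enough to treat $c>0$; for $c<0$ apply that case to $-\phi$ and $-c$. The map
$\Theta(x,y,c)=(cx,cy,c)$ is a diffeomorphism of $\R^d\times\R\times(0,\infty)$. Let
$M=1+\max_{|x|\le2\rho}|\phi|$, and let $\Sigma$ be a closed ball centered at $0$ that
contains $\Theta(x,y,c)$ for $|x|\le2\rho$, $|y|\le M$, $0\le c\le1$. Take
\[
Y_1=\{\Theta(x,\phi(x)-c,c):|x|\le2\rho,\ 0\le c\le1\},\qquad
Y_2=\Sigma\cap(\R^d\times\{0\}\times\R).
\]
Let $\zeta=(\zeta^x,\zeta^y,\zeta^c)$ be given by Lemma \ref{rad}. Its pullback by
$\Theta$ is $(X,Y,\zeta^c)$, where
\[
X=(\zeta^x-x\zeta^c)/c,\qquad Y=(\zeta^y-y\zeta^c)/c,
\]
and $\zeta$ is evaluated at $\Theta(x,y,c)$. Let $|x|\le\rho$, $|y|\le M$ and $0<c<1$.
Lemma \ref{rad} gives $|\zeta^c-c|\le Cc^{1+\theta}$ and $|X|\le Cc^\theta$. For fixed
$c$, the map $\zeta\circ\Theta$ is $Cc$-Lipschitz and $|\zeta^c|\le Cc$. So $X$ and $Y$
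are Lipschitz in $(x,y)$, uniformly in $c$.

Tangency to $Y_2$ gives $Y(x,0,c)=0$, whence $|Y|\le C|y|$. Tangency to $Y_1$ gives
$Y=\nabla\phi\cdot X-\zeta^c$ at $y=\phi(x)-c$. Thus $\xi_c(x)=X(x,\phi(x)-c,c)$
satisfies $|\nabla\phi\cdot\xi_c-c|\le C|\phi-c|+Cc^{1+\theta}$, and it has all the
stated properties when $c$ is small.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr1}]
By \eqref{gar} and the compact embedding, every sequence in $B$ along which
$\|\nabla\Phi\|_*\to0$ has a subsequence converging in $V$. In particular
$S=\{e\in B:\nabla\Phi(e)=0,\ \Phi(e)=0\}$ is compact.

Near $e\in S$ we perform the Lyapunov--Schmidt reduction, as in \cite{S}. The kernel
$V_0$ of $A+f'(e)$ has finite dimension. Let $P$ be the $H$-orthogonal projection onto
$V_0$, and let $V_1=V\cap\ker P$. The Hessian of $\Phi$ at $e$ induces an isomorphism
$V_1\to V_1'$. The implicit function theorem therefore gives an analytic map $\psi$ from
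a neighborhood of $0$ in $V_0$ to $V_1$, with $\psi(0)=0$, such that
\[
\Psi(x,w):=\Phi(e+x+\psi(x)+w),\quad w\in V_1,
\]
satisfies $\partial_w\Psi(x,0)=0$. Put $\phi=\Psi(\cdot,0)$. A point $a$ close to $e$ in
$V$ can be written $a=e+x+\psi(x)+w$, with $x=P(a-e)$. Then $\|w\|\le
C\|\partial_w\Psi(x,w)\|\le C\|\nabla\Phi(a)\|_*$. Since also
$\partial_w\partial_x\Psi(x,0)=0$, Taylor's formula gives
\begin{equation}\label{LS}
|\Phi(a)-\phi(x)|+|\partial_x\Psi(x,w)-\nabla\phi(x)|\le C\|\nabla\Phi(a)\|_*^2 .
\end{equation}
Take $\rho=\rho_e$ small, and let $\xi_c$ be given by Lemma \ref{fin}; if $V_0=\{0\}$,
then $\phi=0$ and $\xi_c=0$ will do. For $|a-e|\le\rho$ define
\[
Z_c^e(a)=(I+\psi'(x))\,\xi_c(x),\qquad x=P(a-e).
\]
This map satisfies \eqref{Z1}. Let $a\in B$ with $|a-e|\le\rho$. If
$\|\nabla\Phi(a)\|_*\le\rho$, then $\|a-e\|\le C\rho$ by \eqref{gar}. Since
$\langle\nabla\Phi(a),Z_c^e(a)\rangle=\partial_x\Psi(x,w)\cdot\xi_c(x)$, inequality
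\eqref{Z2} follows from \eqref{LS} and Lemma \ref{fin}. If $\|\nabla\Phi(a)\|_*>\rho$,
then \eqref{Z2} holds with a larger $C$, because its left side is bounded.

Cover $S$ by finitely many balls $\{|a-e_i|<\rho_{e_i}/2\}$. Choose Lipschitz functions
$\chi_i:H\to[0,1]$, supported in $\{|a-e_i|\le\rho_{e_i}\}$, whose sum is $1$ on an open
neighborhood $\mathcal O$ of $S$ in $H$. Then $Z_c=\sum\chi_iZ_c^{e_i}$ satisfies
\eqref{Z1} on $B$, with the least of the exponents $\theta$, and \eqref{Z2} on
$B\cap\mathcal O$. On $B\setminus\mathcal O$, the compactness noted at the start shows
that $|\Phi|+\|\nabla\Phi\|_*^2$ has a positive lower bound. So \eqref{Z2} holds there
when $c_0$ is small and $C$ is large. If $S$ is empty, this last argument applies with
$Z_c=0$.
\end{proof}

We next bound the dissipation in terms of a square integrable source. For $h\ge0$ and
$2\le T\le\infty$, let
\[
\N_T(h)=\int_2^Tt^{(\alpha-1)/2}\sqrt{h(t)}\,dt .
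\]

\begin{proposition}\label{pr2}
Let $u$ be a solution of {\rm(E$_\alpha$)} that is bounded in $V$. For $t\ge2$ put
\[
R(t)=\int_t^\infty s^\alpha|g|^2ds,\qquad
D(t)=\int_t^\infty s^{-\alpha}\big(|u'|^2+\|\nabla\Phi(u)\|_*^2\big)ds,
\]
and assume that $R(2)<\infty$. Then $D(2)<\infty$, and there is a constant $C$ such that
\begin{equation}\label{tail}
\N_T(D)\le C\big(1+\N_T(R)\big)\quad\text{for all }T\in[2,\infty).
\end{equation}
If $\N_\infty(D)<\infty$, then $u$ satisfies the conclusion of Theorem \ref{th1}.
\end{proposition}

\begin{proof}
Let $B$ contain the range of $u$. Suppose that $Z:B\to V$ is bounded and that
$|Z(a)-Z(b)|\le C|a-b|$. Then $z=Z(u)$ satisfies $|z'|\le C|u'|$ almost everywhere. The
product rule for $\langle u',z\rangle$ is justified by projecting on the eigenspaces of
$A$. For a Lipschitz function $\chi\ge0$ with compact support in $[2,\infty)$, vanishing
at $2$, we multiply the equation by $\chi z$ and integrate by parts:
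\begin{equation}\label{mult}
\Big|\int\chi\langle\nabla\Phi(u),Z(u)\rangle\Big|\le C\int\chi|u'|^2
+\int\big((|\chi'|+\gamma\chi)|u'|+\chi|g|\big)|Z(u)| .
\end{equation}

\emph{Step 1.} The energy $\E=\frac12|u'|^2+\Phi(u)$ satisfies $\E'=-\gamma|u'|^2+\langle
g,u'\rangle$. This follows from the energy identity of the linear wave equation and from
$F(u)'=\langle f(u),u'\rangle$. Since $\E$ is bounded below and
$\int_2^\infty|g|^2/\gamma<\infty$, we get $\int_2^\infty\gamma|u'|^2<\infty$, and $\E$
has a finite limit. Adding a constant to $F$, we assume that this limit is $0$. Then
\begin{equation}\label{en}
\int_t^\infty s^{-\alpha}|u'|^2ds\le C\big(|\E(t)|+R(t)\big).
\end{equation}

Following \cite{HJ99}, we use the multiplier $Z(a)=A^{-1}\nabla\Phi(a)=a+A^{-1}f(a)$. It
is Lipschitz on $B$ for the norm of $H$, since the symmetry of $F''$ gives
\[
|\langle A^{-1}f'(a)h,k\rangle|=|\langle h,f'(a)A^{-1}k\rangle|\le C|h||k|.
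\]
Moreover $\langle\nabla\Phi,Z\rangle=\|\nabla\Phi\|_*^2$ and $|Z|\le C\|\nabla\Phi\|_*$.
In \eqref{mult} take $\chi=\chi_0^2$, where $\chi_0$ is $1$-Lipschitz, equals $1$ on
$[t+1,t+2]$ and vanishes outside $[t,t+3]$. Young's inequality gives
\[
\int_{t+1}^{t+2}\|\nabla\Phi(u)\|_*^2\le C\int_t^{t+3}\big(|u'|^2+|g|^2\big).
\]
We apply this at $t,t+1,\dots$, sum with the weights $t^{-\alpha},(t+1)^{-\alpha},\dots$,
and use \eqref{en}. It follows that $D$ is finite and that
\begin{equation}\label{DE}
D(t+1)\le C\big(|\E(t)|+R(t)\big),\quad t\ge2 .
\end{equation}

\emph{Step 2.} Let $\eta\in(0,1)$ and $t_j=2(1+\eta)^j$. Write $\tau_j=t_j^{1+\alpha}$,
$D_j=D(t_j)$ and $R_j=R(t_j)$. In this step $C$ does not depend on $\eta$ or $j$. Set
\[
I=[t_j,t_{j+1}],\qquad c=\E(t_j),\qquad d=D_j-D_{j+1}+R_j .
\]
Take $j$ so large that $|I|=\eta t_j\ge t_j^\alpha$ and $|c|\le c_0$. Then $|\E-c|\le Cd$
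on $I$, and
\begin{gather*}
\int_I\big(|u'|^2+\|\nabla\Phi(u)\|_*^2+|\Phi(u)-c|\big)\le C|I|d,\\
\int_I\big(t_j^{-\alpha}|u'|+|g|\big)\le C\big(|I|t_j^{-\alpha}d\big)^{1/2}.
\end{gather*}
Suppose that $c\ne0$. We use \eqref{mult} with $Z=Z_c$ and with the symmetric tent
function $\chi$ of height $1$ on $I$, so that $\int\chi=|I|/2$ and
$|\chi'|\le2t_j^{-\alpha}$. With \eqref{Z1} and \eqref{Z2} this gives
\[
\tfrac12|I||c|\le\tfrac14|I||c|+C|I|d+C|c|^\theta\big(|I|t_j^{-\alpha}d\big)^{1/2}.
\]
Hence $|c|\le Cd+C|c|^{2\theta}/(\eta\tau_j)$. By Young's inequality,
\[
|c|\le Cd+C(\eta\tau_j)^{-1/(1-2\theta)},
\]
which is also true when $c=0$. Since $t_{j+1}\ge t_j+1$, \eqref{DE} gives $D_{j+1}\le
C(|c|+R_j)$. Combining the two inequalities, we obtain
\begin{equation}\label{rec}
D_{j+1}\le\varrho D_j+R_j+(\eta\tau_j)^{-1/(1-2\theta)},\qquad\varrho=\frac C{1+C}<1 .
\end{equation}

\emph{Step 3.} Fix $\eta$ such that $(1+\eta)\sqrt\varrho<1$. By \eqref{rec}, the numbers
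$y_j=\sqrt{\tau_jD_j}$ satisfy, for large $j$,
\[
y_{j+1}\le(1+\eta)\sqrt\varrho\;y_j+C\sqrt{\tau_jR_j}+C\tau_j^{-\theta/(1-2\theta)} .
\]
The last term is summable, so $\sum_{j\le J}y_j\le C+C\sum_{j<J}\sqrt{\tau_jR_j}$. Let
$t_J\le T\le t_{J+1}$. Since $D$ and $R$ are nonincreasing, we have $\N_T(D)\le
C\sum_{j\le J}y_j$ and $\sum_{1\le j<J}\sqrt{\tau_jR_j}\le C\N_T(R)$. This proves
\eqref{tail}.

\emph{Step 4.} Assume that $\N_\infty(D)<\infty$. We integrate the inequality
$\int_t^{2t}|u'|\le Ct^{(1+\alpha)/2}\sqrt{D(t)}$ against $dt/t$ and find that $u'\in
L^1(\R^+,H)$. So $u(t)$ tends to some $u_\infty\in B$, strongly in $H$ and weakly in $V$.
Since $D(2)<\infty$, there are times $s_n\to\infty$ with
$|u'(s_n)|+\|\nabla\Phi(u(s_n))\|_*\to0$. By \eqref{gar}, $u(s_n)\to u_\infty$ in $V$.
Thus $u_\infty$ is an equilibrium and $\E(t)\to\Phi(u_\infty)$. On $B$ the function $F$
is Lipschitz for the norm of $H$, so $|u'|^2+\|u\|^2\to\|u_\infty\|^2$. Together with the
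weak convergence, this yields $|u'|^2+\|u-u_\infty\|^2\to0$.
\end{proof}

The last lemma solves the linearized equation on a long interval, with bounds that do not
depend on its spectrum. The unstable modes are handled by a boundary value problem.

\begin{lemma}\label{lin}
Let $a\in B$, let $\gamma\ge\gamma_0>0$ on $J=[t_-,t_+]$, and put
$M=\min\{|J|,1/\gamma_0\}$. Let $h\in L^1(J,H)$ have norm $b$. Then the equation
$w''+\gamma w'+Aw+f'(a)w=h$ has a solution $w\in C(J,V)\cap C^1(J,H)$ with
\[
|w'|\le b,\qquad\|w\|\le C(1+M)b,
\]
where $C$ does not depend on $a$, $J$, $\gamma$ or $h$.
\end{lemma}

\begin{proof}
Fix $\lambda\in\R$ and $s\in(t_-,t_+)$. We construct a continuous function
$k=k_\lambda(\cdot,s)$ that solves $k''+\gamma k'+\lambda k=0$ away from $s$, with
$k'(s+)-k'(s-)=1$ and
\begin{equation}\label{ker}
|k'|\le1,\qquad\lambda k^2\le1,\qquad|k|\le M .
\end{equation}
On each side of $s$, the function $e=k'^2+\lambda k^2$ is nonincreasing.

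If $\lambda\ge0$, take $k=0$ on $[t_-,s]$. Then $e\le1$. After $s$, as long as $k'>0$, we
have $k''\le-\gamma_0k'$, so $0\le k\le M$. If $k'$ has a first zero $s_1>s$, then
$\lambda>0$ and $\lambda k^2\le\lambda k(s_1)^2$ afterwards. This proves \eqref{ker}.

If $\lambda<0$, let $k_\pm$ be the solutions of the homogeneous equation with
$(k_-,k_-')(t_-)=(1,0)$ and $(k_+,k_+')(t_+)=(0,-1)$. The equation reads
$(e^{\Gamma}k')'=|\lambda|e^\Gamma k$, where $\Gamma'=\gamma$. So both functions are
positive inside $J$, and $k_-'\ge0>k_+'$. Put $k=-\mu k_-/k_-(s)$ to the left of $s$ and
$k=-\mu k_+/k_+(s)$ to the right, with $\mu>0$ chosen so that the jump of $k'$ is $1$.
Then $|k|\le\mu$ and $0<k'(s+)\le1$. To the right of $s$ we have $k''\le-\gamma_0k'$, so
$0<k'\le\exp(-\gamma_0(t-s))$ and $\mu=\int_s^{t_+}k'\le M$. Also $e(s+)\ge e(t_+)\ge0$,
so $|\lambda|\mu^2\le1$. To the left we have $e\le e(t_-)\le0$, so
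$k'^2\le|\lambda|\mu^2\le1$. Again \eqref{ker} holds.

The operator $A+f'(a)$ has an orthonormal basis of eigenvectors $e_i$ in $H$, with
eigenvalues $\lambda_i$, and $\|v\|^2\le2\langle(A+f'(a))v,v\rangle+C|v|^2$. Set
\[
w(t)=\int_J\sum_ik_{\lambda_i}(t,s)\langle h(s),e_i\rangle e_i\,ds .
\]
The bounds follow from \eqref{ker} and Minkowski's inequality. Applied to the tails of
the series, they show that its partial sums converge in $C(J,V)\cap C^1(J,H)$.
\end{proof}

\section{Proof of the main results}

Theorem \ref{th1} is contained in Theorem \ref{th2}, so two proofs remain. Both involve
the time scale $t^\sigma$, where
\[
\sigma=1-2\nu=\max\Big\{\frac{1-2\alpha}3,\frac15\Big\}.
\]
Considering separately $\alpha\le1/5$ and $\alpha\ge1/5$, one checks that
\begin{equation}\label{exp}
\sigma+\min\{\sigma,\alpha\}=\nu,\qquad3\sigma+2\alpha\ge1,\qquad\sigma\le\tfrac13 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th2}]
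We subtract from $u$ a small corrector that spreads the source over intervals of length
$t^\sigma$, and then apply Proposition \ref{pr2}.

\emph{Step 1: the corrector.} By H\"older's inequality, \eqref{Lp} for $p>2$ implies
\eqref{Lp} for $p=2$. So let $p\le2$; then $\beta(p)=\alpha+\nu+\sigma(1-1/p)$. Define
\begin{gather*}
t_0=1,\qquad L_k=t_k^\sigma,\qquad t_{k+1}=t_k+L_k,\qquad I_k=[t_k,t_{k+1}],\\
b_k=\int_{I_k}|g|,\qquad\epsilon_k=t_k^{\alpha+\nu}b_k .
\end{gather*}
Since $b_k\le L_k^{1-1/p}\|g\|_{L^p(I_k)}$ and $\ell^p\subset\ell^2$, \eqref{Lp} gives
\begin{equation}\label{amal}
\sum_j\delta_j<\infty,\qquad\text{where }
\delta_j=\Big(\sum_{2^j\le t_k<2^{j+1}}\epsilon_k^2\Big)^{1/2}.
\end{equation}
In particular $\sum\epsilon_k^2<\infty$.

For $k\ge1$ let $J_k=I_{k-1}\cup I_k\cup I_{k+1}$, and let $a_k$ be the mean of $u$ over
$J_k$. Lemma \ref{lin} provides a solution $w_k$ on $J_k$ of
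\[
w_k''+\gamma w_k'+Aw_k+f'(a_k)w_k=g\,\mathbf 1_{I_k}.
\]
By the first identity in \eqref{exp}, it satisfies
\begin{equation}\label{wk}
|w_k'|\le b_k,\qquad\|w_k\|\le C\min\{L_k,t_k^\alpha\}\,b_k=Ct_k^{-\alpha-\sigma}\epsilon_k .
\end{equation}
Choose smooth functions $\chi_k$, supported inside $J_k$ and equal to $1$ on $I_k$, with
$|\chi_k^{(i)}|\le CL_k^{-i}$ for $i\le2$. Put
\[
w=\sum_{k\ge1}\chi_kw_k,\qquad v=u-w .
\]
At most three terms of the sum are nonzero at any time. Hence $\|w(t)\|\le
Ct^{-\alpha-\sigma}$ and $|w'(t)|\to0$, and it suffices to prove the theorem for $v$.

\emph{Step 2: the new source.} The function $v$ is bounded in $V$ and belongs to the
class \eqref{class}. It solves (E$_\alpha$) with a source $r$ which, for $t\ge t_1=2$,
equals $\sum_kr_k$, where
\[
r_k=\chi_k\Big(f'(a_k)-\int_0^1f'(u-\vartheta w)\,d\vartheta\Big)w_k
-(\chi_k''+\gamma\chi_k')w_k-2\chi_k'w_k' .
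\]
By \eqref{wk} and the bound on $f''$, we have on $J_k$
\begin{equation}\label{rk}
|r_k|\le C\frac{b_k}{L_k}+Ct_k^{-\alpha-\sigma}\epsilon_k\big(\|u-a_k\|+\|w\|\big).
\end{equation}
Note that $t_k^\alpha b_k^2/L_k=t_k^{-1-\alpha}\epsilon_k^2$, because $\sigma=1-2\nu$.
Since $u$ and $w$ are bounded, \eqref{rk} gives $\int t^\alpha|r_k|^2\le C\epsilon_k^2$.
So Proposition \ref{pr2} applies to $v$. From now on, $D$ and $R$ are formed with $v$ and
$r$.

We now sharpen this bound. Let $Q=|v'|^2+\|\nabla\Phi(v)\|_*^2$. For $s,t\in J_k$,
inequality \eqref{gar} applied to $v(s)$ and $v(t)$ gives
\[
\|u(t)-u(s)\|^2\le C\Big(L_k\int_{J_k}Q+Q(t)+Q(s)+t_k^{-2\alpha-2\sigma}\Big).
\]
We average in $s$, integrate in $t$, and use $L_k\ge1$:
\[
\int_{J_k}\big(\|u-a_k\|+\|w\|\big)^2\le CL_k^2\int_{J_k}Q+Ct_k^{-2\alpha-\sigma}.
\]
By \eqref{exp} we have $t_k^{-3\alpha-3\sigma}\le t_k^{-1-\alpha}$, so \eqref{rk} yields
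\begin{equation}\label{rk2}
\int t^\alpha|r_k|^2dt\le C\epsilon_k^2\Big(t_k^{-1-\alpha}+\int_{J_k}t^{-\alpha}Q\,dt\Big).
\end{equation}

\emph{Step 3: absorption.} For large $t$, every $J_k$ that meets $[t,\infty)$ lies in
$[t/2,\infty)$. Summing \eqref{rk2} over these $k$, we get
\[
R(t)\le R_0(t)+\epsilon(t)^2D(t/2),
\]
where $R_0(t)=C\sum_{t_k\ge t/2}t_k^{-1-\alpha}\epsilon_k^2$ and
$\epsilon(t)=C\sup_{t_k\ge t/2}\epsilon_k\to0$. By \eqref{amal},
\[
\N_\infty(R_0)\le C\sum_j2^{-j(1+\alpha)/2}\delta_j\int_0^{2^{j+2}}t^{(\alpha-1)/2}dt
\le C\sum_j\delta_j<\infty .
\]
Therefore, for each large $T_1$ there is a constant $C(T_1)$ such that
\[
\N_T(R)\le C(T_1)+2\epsilon(T_1)\N_T(D)\quad\text{for all finite }T.
\]
We insert this in \eqref{tail} and choose $T_1$ so large that the last term is absorbed
by the left side, which is finite. Then $\N_T(D)$ is bounded independently of $T$. The
last assertion of Proposition \ref{pr2} ends the proof.
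\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
The example has two slow variables $x,z\in\R$ and two fast variables $y^1,y^2\in\R^2$.
Each fast variable acts as a switch. The first keeps $x$ close to a small negative power
of $t$, and the second drives $z$ back and forth.

\emph{Step 1: the potential.} For $\rho\in\R$ and $y=(y_1,y_2)\in\R^2$, consider the
homogeneous cubics
\[
W(\rho,y)=y_2(y_1^2-\rho^2)-\tfrac32\rho y_2^2+2y_2^3,\qquad
U(\rho,y)=\tfrac12(3\rho^2y_1-y_1^3).
\]
At $y=(\pm\rho,0)$ we have $W=0$, $U=\pm\rho^3$ and $\nabla_yW=\nabla_yU=0$. The curve
$h(s)=(\tanh s,\cosh^{-2}s)$ joins $(-1,0)$ to $(1,0)$. From $h_1''=-2h_1h_2$,
$h_2''=4h_2-6h_2^2$ and $h_1^2=1-h_2$, we see that
\[
h''+\nabla_yW(1,h)=0 .
\]
Cutting off its exponential tails, we obtain for $S\ge2$ smooth curves $h_S$, uniformly
bounded in $C^2$, such that
\begin{equation}\label{het}
h_S(s)=(\pm1,0)\ \text{ for }\pm s\ge S,\qquad|h_S''+\nabla_yW(1,h_S)|\le Ce^{-2S}.
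\end{equation}

Given an integer $m$, let $l$ be the least integer with $l\ge(1+\alpha)m/\nu$, and let
$\kappa=(1+\alpha)/l$. Then $l\ge3m$ and $\nu-\kappa\le m\kappa\le\nu$. Fix $m$ so large
that $20\kappa<\min\{\varepsilon,1-\alpha\}$, and define
\[
\Phi(x,z,y^1,y^2)=W(x^m,y^1)+W(x^m,y^2)+x^{l-3m}\big(2U(x^m,y^1)+zU(x^m,y^2)\big).
\]
If $y^i=x^m(s^i,0)$ with signs $s^i=\pm1$, then $\nabla_{y^i}\Phi=0$ and
$\Phi=x^l(2s^1+zs^2)$. At such points, therefore,
\begin{equation}\label{rest}
\partial_x\Phi=lx^{l-1}(2s^1+zs^2),\qquad\partial_z\Phi=s^2x^l .
\end{equation}

\emph{Step 2: the trajectory.} We take $u=(x,z,\rho P^1,\rho P^2)$, where $\rho=x^m$ and
the plane curves $P^i(t)$ are chosen below. The slow variables solve
\begin{equation}\label{slow}
x''+\gamma x'=-\partial_x\Phi(u),\qquad z''+\gamma z'=-\partial_z\Phi(u),
\end{equation}
with $x=t_0^{-\kappa}$ and $z=x'=z'=0$ at a large time $t_0$. As in \cite{BM2}, let
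$q(t)=\int_t^\infty\exp(-\int_t^s\gamma)\,ds$. Then $q'=\gamma q-1$, and $q$ is
comparable to $t^\alpha$ by \eqref{damp}. The functions $\hat x=x+qx'$ and $\hat z=z+qz'$
satisfy
\begin{equation}\label{hat}
\hat x'=-q\,\partial_x\Phi(u),\qquad\hat z'=-q\,\partial_z\Phi(u).
\end{equation}

Let $t_{k+1}=t_k+t_k^{1-3\kappa}$. Starting from $s^1_{-1}=s^2_{-1}=1$, we choose two
signs at each time $t_k$:
\begin{itemize}
\item $s_k^1=1$ if $\hat x(t_k)\ge t_k^{-\kappa}$, and $s_k^1=-1$ otherwise;
\item $s_k^2=\pm1$ if $\pm\hat z(t_k)\ge\frac12$, and $s_k^2=s_{k-1}^2$ otherwise.
\end{itemize}
On $[t_k,t_{k+1}]$ we put $P^i=(s_k^i,0)$ if $s^i_k=s^i_{k-1}$. If the sign has changed,
we put
\[
P^i(t)=h_{S_k}\big(s_k^i(\omega_k(t-t_k)-S_k)\big),\qquad S_k=\log t_k,
\]
where
\[
\omega_k=t_k^{-\sigma}\ \text{ if }\alpha\le\tfrac15,\qquad
\omega_k=\sqrt{\rho(t_k)}\ \text{ if }\alpha>\tfrac15 .
\]
The curves $P^i$ are smooth and bounded.

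\emph{Step 3: the slow variables.} We work on the maximal interval, starting at $t_0$, on
which
\begin{equation}\label{boot}
\tfrac12\le t^\kappa x\le2,\qquad|z|\le1 .
\end{equation}
The constants below do not depend on $t_0$. On this interval
\[
C^{-1}t^{-\nu}\le\rho\le Ct^{-\nu+\kappa},\qquad
C^{-1}t_k^{-\sigma}\le\omega_k\le Ct_k^{-\sigma+\kappa}.
\]
So, for large $t_0$, the $P^i$ move only in the intervals $[t_k,t_k+t_k^{\sigma+\kappa}]$,
which we call transits. Outside the transits \eqref{rest} applies. There
$s^1_k\partial_x\Phi$ is comparable to $t^{-1-\alpha+\kappa}$, and $s_k^2\partial_z\Phi$
is comparable to $t^{-1-\alpha}$. At all times,
\begin{equation}\label{force}
|\partial_x\Phi|\le Cx^{3m-1}\le Ct^{-3\nu+4\kappa},\qquad
|\partial_z\Phi|\le Ct^{-1-\alpha}.
\end{equation}

The integral of $|\partial_x\Phi|+|\partial_z\Phi|$ over a subinterval of $[t/2,t]$ of
length at most $t^\alpha$ is $O(t^{-1+5\kappa})$. For $\alpha\le1/5$ this follows from
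$3\nu=1+\alpha$. For $\alpha>1/5$ the subinterval meets at most two transits, and
$3\nu-\sigma=1$. We now solve \eqref{slow} for $x'$ and $z'$ by variation of constants.
The kernel is at most $\exp(-(t-s)/(Ct^{\alpha}))$, so
\begin{equation}\label{vel}
|x'|+|z'|\le Ct^{-1+5\kappa},\qquad
|\hat x-x|+|\hat z-z|\le Ct^{\alpha-1+5\kappa}\le Ct^{-4\kappa}.
\end{equation}

By \eqref{hat} and \eqref{force}, a transit changes $\hat x$ by
$O(t^{1+\alpha-5\nu+5\kappa})$ and $\hat z$ by $O(t^{\sigma-1+\kappa})$. Both are
$O(t^{-4\kappa})$, because $5\nu-1-\alpha\ge\min\{1-\alpha,2/3\}$ and $\sigma\le1/3$.
Also $t_k^{-\kappa}-t_{k+1}^{-\kappa}=O(t_k^{-4\kappa})$. Let $d_k=\hat
x(t_k)-t_k^{-\kappa}$. Integrating \eqref{hat} over $[t_k,t_{k+1}]$, we find for large
$t_0$ that
\[
d_{k+1}=d_k-s_k^1A_kt_k^{-2\kappa},\qquad
\hat z(t_{k+1})=\hat z(t_k)-s_k^2B_kt_k^{-3\kappa},
\]
where $A_k,B_k\in[1/C_1,C_1]$ for a constant $C_1\ge1$. The oscillations of $\hat x$ and
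$\hat z$ within $[t_k,t_{k+1}]$ are $O(t_k^{-2\kappa})$ and $O(t_k^{-3\kappa})$.

We have $d_0=0$, and $s_k^1$ is the sign of $d_k$. If $|d_k|\le2C_1t_k^{-2\kappa}$, then
for large $t_0$
\[
|d_{k+1}|\le(2C_1-1/C_1)\,t_k^{-2\kappa}\le2C_1t_{k+1}^{-2\kappa}.
\]
By induction and \eqref{vel}, $t^\kappa x=1+O(t^{-\kappa})$. Similarly, the rule for
$s_k^2$ gives $|z|\le\frac12+O(t_0^{-3\kappa})$. For large $t_0$ these bounds improve
\eqref{boot}, so the construction and all the estimates hold on $[t_0,\infty)$. We extend
$u$ by the constant $u(t_0)$ on $[0,t_0]$; since $u'(t_0)=0$, this gives a bounded
function in $W^{2,\infty}_{loc}(\R^+,\R^6)$.

Since $\sum t_k^{-3\kappa}=\sum(t_{k+1}-t_k)/t_k=\infty$ and $\hat z$ is bounded, the
sign $s_k^2$ changes infinitely often. Hence $\limsup z\ge\frac12$ and $\liminf
z\le-\frac12$, and $u$ has no limit.

\emph{Step 4: the source.} Put $g=u''+\gamma u'+\nabla\Phi(u)$. For $t\ge t_0$ its first
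two components vanish by \eqref{slow}. Its component along $y^i$ is
$\rho(T_1+T_2+T_3+T_4)$, where, with $P=P^i$, $c_1=2$ and $c_2=z$,
\begin{align*}
T_1&=\Big(-m\frac{\partial_x\Phi}x+m(m-1)\frac{x'^2}{x^2}\Big)P, &
T_2&=\Big(\gamma+2m\frac{x'}x\Big)P',\\
T_3&=P''+\rho\nabla_yW(1,P), & T_4&=c_i\,x^l\rho^{-2}\,\nabla_yU(1,P).
\end{align*}
When $P$ is constant, only $T_1$ is present. Outside the transits, \eqref{rest} and
\eqref{vel} give $|T_1|\le Ct^{-1-\alpha+12\kappa}$.

During a transit, each of the four terms is $O(t^{-\alpha-\sigma+12\kappa})$. For $T_1$
this follows from \eqref{force}, \eqref{vel} and $3\nu\ge\alpha+\sigma$. For $T_2$ it
follows from \eqref{vel} and $|P'|\le C\omega_k$. Next,
$|T_4|\le Ct^{-1-\alpha+2\nu}=Ct^{-\alpha-\sigma}$. It remains to consider $T_3$. If
$\alpha\le1/5$, then $\nu=\alpha+\sigma\le2\sigma$, and the bound $|T_3|\le
C(\omega_k^2+\rho)$ is enough. If $\alpha>1/5$, then $\omega_k^2=\rho(t_k)$, and the two
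parts of $T_3$ nearly cancel. By \eqref{het} and \eqref{vel},
\[
|T_3|\le Ct^{-2}+C|\rho(t)-\rho(t_k)|
\le Ct^{-2}+Ct^{-\nu+\kappa}\,t^{-1+6\kappa}\,t^{\sigma+\kappa}\le Ct^{-6/5+8\kappa},
\]
and $6/5>\alpha+\sigma$.

Since $\rho\le Ct^{-\nu+\kappa}$, we have shown that
\[
|g|\le Ct^{-\alpha-\nu-\sigma+13\kappa}\ \text{ on the transits},\qquad
|g|\le Ct^{-\alpha-\nu-1+13\kappa}\ \text{ elsewhere}.
\]
The interval $[T,2T]$ meets $O(T^{3\kappa})$ transits, of total length
$O(T^{\sigma+4\kappa})$. For $1\le p\le2$ and $T\ge t_0$ we conclude that
\[
\|g\|_{L^p(T,2T)}\le CT^{-\alpha-\nu-\sigma(1-1/p)+17\kappa}=CT^{-\beta(p)+17\kappa}.
\]
As $17\kappa<\varepsilon$, summation over dyadic $T$ gives
$(1+t)^{\beta(p)-\varepsilon}g\in L^p$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Al} F. Alvarez, On the minimizing property of a second order dissipative system
in Hilbert spaces, SIAM J. Control Optim. 38 (2000), 1102--1119.

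\bibitem{B} M. Balti, Asymptotic behavior for second-order differential equations with
nonlinear slowly time-decaying damping and integrable source, Electron. J. Differential
Equations 2015, No. 302, 1--11.

\bibitem{BM1} M. Balti and R. May, Asymptotic for a semilinear hyperbolic equation with
asymptotically vanishing damping term, convex potential, and integrable source,
arXiv:1608.08760.

\bibitem{BM2} M. Balti and R. May, Asymptotic for the perturbed heavy ball system with
vanishing damping term, arXiv:1609.00135.

\bibitem{BiM} E. Bierstone and P. Milman, Semianalytic and subanalytic sets, Publ. Math.
IH\'ES 67 (1988), 5--42.

\bibitem{BRS} N. Burq, G. Raugel and W. Schlag, Long time dynamics for weakly damped
nonlinear Klein--Gordon equations, arXiv:1801.06735.

\bibitem{CF} A. Cabot and P. Frankel, Asymptotics for some semilinear hyperbolic
equations with non-autonomous damping, J. Differential Equations 252 (2012), 294--322.

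\bibitem{CJ} R. Chill and M. A. Jendoubi, Convergence to steady states in asymptotically
autonomous semilinear evolution equations, Nonlinear Anal. 53 (2003), 1017--1039.

\bibitem{CS} E. Chzhen and S. Schechtman, On convergence rates of subgradient descent on
semialgebraic functions, arXiv:2604.17060.

\bibitem{HJ98} A. Haraux and M. A. Jendoubi, Convergence of solutions of second-order
gradient-like systems with analytic nonlinearities, J. Differential Equations 144 (1998),
313--320.

\bibitem{HJ99} A. Haraux and M. A. Jendoubi, Convergence of bounded weak solutions of the
wave equation with dissipation and analytic nonlinearity, Calc. Var. Partial Differential
Equations 9 (1999), 95--124.

\bibitem{HJ12} A. Haraux and M. A. Jendoubi, On a second order dissipative ODE in Hilbert
space with an integrable source term, Acta Math. Sci. 32B (2012), 155--163.

\bibitem{HJ13} A. Haraux and M. A. Jendoubi, Asymptotics for a second order differential
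equation with a linear, slowly time-decaying damping term, Evol. Equ. Control Theory 2
(2013), 461--470.

\bibitem{HT} S.-Z. Huang and P. Tak\'a\v c, Convergence in gradient-like systems which
are asymptotically autonomous and analytic, Nonlinear Anal. 46 (2001), 675--698.

\bibitem{JM} M. A. Jendoubi and R. May, Asymptotics for a second-order differential
equation with non-autonomous damping and an integrable source term, Appl. Anal. 94
(2015), 435--443.

\bibitem{L} S. \L ojasiewicz, Une propri\'et\'e topologique des sous-ensembles
analytiques r\'eels, in: Les \'Equations aux D\'eriv\'ees Partielles, CNRS, Paris, 1963,
87--89.

\bibitem{M} R. May, Long time behavior for a semilinear hyperbolic equation with
asymptotically vanishing damping term and convex potential, J. Math. Anal. Appl. 430
(2015), 410--416.

\bibitem{Mo} T. Mostowski, Lipschitz equisingularity, Dissertationes Math. 243 (1985).

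\bibitem{NV} N. Nguyen and G. Valette, Lipschitz stratifications in o-minimal structures,
Ann. Sci. \'Ec. Norm. Sup\'er. 49 (2016), 399--421.

\bibitem{P88} A. Parusi\'nski, Lipschitz properties of semi-analytic sets, Ann. Inst.
Fourier 38 (1988), 189--213.

\bibitem{P94} A. Parusi\'nski, Lipschitz stratification of subanalytic sets, Ann. Sci.
\'Ec. Norm. Sup\'er. 27 (1994), 661--696.

\bibitem{S} L. Simon, Asymptotics for a class of non-linear evolution equations, with
applications to geometric problems, Ann. of Math. 118 (1983), 525--571.

\end{thebibliography}
\end{document}
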